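# THE SIZE OF AN INDEX IN ZERO-SUM GAMES FOR DISCRETE-TIME MULTI-PARAMETER PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Yoshida's zero-sum game, in which two players, each with his own rewards, take turns to advance one of finitely many independent Markov chains, called arms. Fix any discount rate in $(0,1)$ and let the rewards lie in $[0,1]$. We show that an index, computed from each arm separately, which permits $\varepsilon$-optimal play with any number of arms needs $\exp\exp(\varepsilon^{-\Theta(1)})$ bits, and that this many suffice. If the labels may be fitted to the game and its initial state, the worst-case number of bits is $\exp(\varepsilon^{-\Theta(1)})$. For games with at most $d$ arms, where $d\ge2$ is fixed, the optimal size of an index is $\varepsilon^{-\Theta(1)}$ bits.

## 1. Introduction

Yoshida [14] introduced a two-person version of the multi-armed bandit problem, in the multi-parameter framework of Mandelbaum [13]. There are $d$ independent Markov chains on Borel state spaces. Players A and B take turns to select one of them. Only the selected chain moves, and the player who selected it is paid a reward by the other. Yoshida proved that the discounted game has a value and optimal Markov strategies, both obtained from Bellman's equation on the product of the state spaces.

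With one player this product is not needed. It is optimal to select an arm of largest Gittins index [9], and approximate indices give approximately optimal strategies (Katehakis-Veinott [11]). Thus $O(\log(1/\varepsilon))$ bits about each arm suffice for $\varepsilon$-optimal play, whatever the other arms are. The natural improvement of Yoshida's theorem would be a reduction of the same kind, and we ask how far such a reduction can go. We allow any measurable labelling of the states as an index, and any rule for combining the labels.

For each fixed discount rate and for rewards in $[0,1]$, the following numbers of bits per arm are necessary in the worst case, and sufficient, as $\varepsilon\to0$.

| The labelling depends on | Number of arms | Bits |
|---|---|---|
| the arm alone | at most $d$, with $d\ge2$ fixed | $\varepsilon^{-\Theta(1)}$ |
| the game and its initial state | arbitrary | $\exp(\varepsilon^{-\Theta(1)})$ |
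| the arm alone | arbitrary | $\exp\exp(\varepsilon^{-\Theta(1)})$ |

The last line is the counterpart of Gittins' theorem and is our main result. Its lower bound uses only finite arms, with different rewards for the two players. Its upper bound is also not immediate, since rounding the transition laws recursively gives a tower of exponentials whose height is of order $\log(1/\varepsilon)$. Both bounds come from one recursion: a bounded number of extra time steps squares the number of bits that matter. We do not determine the exact powers of $\varepsilon$.

Earlier negative results on indices, such as that of Banks-Sundaram [5] for switching costs, exclude rules which select a largest index. Abel-Hershkowitz-Littman [1] and Ishibashi-Abe-Iwasaki [10] study approximate state aggregation for decision processes and zero-sum games, but they aggregate the joint state. We know of no earlier published bounds on the size of an index in Yoshida's game.

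Several of our tools come from elsewhere. Comparing two codewords by a random row and a random column is the equality test of Ambainis [2] and Babai-Kimmel [4]. Bottesch-Gavinsky-Klauck [8] showed that one message from an untrusted prover does not improve its square-root cost. We iterate the test with a prover between the stages, in the spirit of the proof composition of Arora-Safra [3]. Section 3.1 uses a sum of two switches, familiar from [7]. In the upper bounds, replacing a random message by a short list of samples follows [4], and sampled trees follow Kearns-Mansour-Ng [12]. The estimator of Section 5 is that of Beck-Jentzen-Kleinberg-Kruse [6].

Section 2 defines the games and the indices. Section 3 constructs the examples for the last two lines of the table. Section 4 proves the corresponding upper bounds by a value iteration on finite types. Section 5 treats a fixed number of arms.

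## 2. Zero-sum Games and Indices

### 2.1. Multi-parameter processes and Bellman's equation

Fix a discount rate $0<\beta<1$ and put
$$R=\frac1{1-\beta},\qquad p=\frac{\log2}{\log(1/\beta)}.$$
Logarithms are natural, and implied constants may depend on $\beta$.

An *arm* consists of a Borel state space, a transition kernel, and Borel reward functions $f,g$ with values in $[0,1]$. A *pointed arm* $y$ is an arm together with one of its states. The capital letter $Y$ denotes the random pointed arm obtained from $y$ by one transition. A *game* is a nonempty finite list of arms, and a *position* $x=(x^1,\dots,x^d)$ is a nonempty finite list of pointed arms. We write $x^{-i}$ for $x$ without its $i$th entry.

Player A selects an arm at even times and player B at odd times. If arm $i$ is selected at time $t$, then A gains $\beta^tf(x^i)$ when the selection is his and $-\beta^tg(x^i)$ when it is B's. The position becomes $(X^i,x^{-i})$. Let $V_F[\pi,\sigma](x)$ be A's expected total gain when the players use strategies $\pi$ and $\sigma$.

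In [14] the reward is read after the transition. Our upper bounds apply to that convention on replacing rewards by their one-step expectations. Our lower bounds apply, with the same proofs, on letting each state record its predecessor.

By [14, Theorem 1], the following equations have a unique bounded measurable solution for every game:
$$
\begin{aligned}
U_F(x)&=\max_iQ_F^i(x),& Q_F^i(x)&=f(x^i)+\beta\,\mathbf E\,U_S(X^i,x^{-i}),\\
U_S(x)&=\min_iQ_S^i(x),& Q_S^i(x)&=-g(x^i)+\beta\,\mathbf E\,U_F(X^i,x^{-i}).
\end{aligned}\tag{2.1}
$$
Here $F$ and $S$ indicate that A moves first or second, and $J$ will stand for either letter. These functions are bounded by $R$ in absolute value. Changing all rewards by at most $\delta$ changes them by at most $R\delta$.

The *loss* of selecting arm $i$ is $U_F-Q_F^i$ for A and $Q_S^i-U_S$ for B. If $\Delta_t$ is the loss at time $t$, then telescoping (2.1) gives
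$$V_F[\pi,\sigma](x)=U_F(x)-\mathbf E\sum_{t\text{ even}}\beta^t\Delta_t+\mathbf E\sum_{t\text{ odd}}\beta^t\Delta_t.\tag{2.2}$$
Each player has a Markov strategy whose losses are all zero.

### 2.2. Labels and indices

A strategy $\pi$ is *$\varepsilon$-optimal at $x$* if $V_F[\pi,\sigma](x)\ge U_F(x)-\varepsilon$ for every strategy $\sigma$ of B, who observes the states.

A *labelling* of an arm with $L$ values is a Borel map from its state space to $\{1,\dots,L\}$. A *label strategy* of A may be designed with full knowledge of the game. During play it uses only the present and past labels, the past selections, and independent randomization. An *index* with $L$ values assigns a labelling with $L$ values to every arm. We define three numbers.

- $N(\varepsilon)$ is the least $L$ such that, for every game and initial position, there are labellings with $L$ values and a label strategy which is $\varepsilon$-optimal at that position.
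- $I(\varepsilon)$ is the least number of values of an index for which every game has a label strategy that is $\varepsilon$-optimal at all its positions.
- $I_d(\varepsilon)$ is defined like $I(\varepsilon)$, for games with at most $d$ arms.

The numbers of bits in Section 1 are their binary logarithms.

### 2.3. Preliminary lemmas

For $0<\eta<1$ put $m(K)=\lceil2R^2\eta^{-2}\log(4K)\rceil$.

**LEMMA 1.** *(i) Let $\phi_1,\dots,\phi_K$ be measurable functions on a probability space with $|\phi_k|\le R$, and let $m=m(K)$. There are points $y_1,\dots,y_m$ such that*
$$\Big|\mathbf E\phi_k-\frac1m\sum_{j=1}^m\phi_k(y_j)\Big|\le\eta\quad\text{for all }k.$$

*(ii) The cube $\{0,1\}^n$ contains at least $e^{n/8}$ words, any two of which differ in at least $n/4$ places.*

PROOF. (i) Draw the points independently. By Hoeffding's inequality each of the $K$ conditions fails with probability at most $2\exp(-m\eta^2/(2R^2))\le1/(2K)$.

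(ii) Take a maximal such family. The Hamming balls of radius $n/4$ about its members cover the cube, and by Hoeffding's inequality each contains at most $2^ne^{-n/8}$ words. □

**LEMMA 2.** *Let two positions of a game have the same labels. Suppose that every selection by A has loss at least $\gamma$ at one or both of them. If $\varepsilon<\gamma/2$, no label strategy is $\varepsilon$-optimal at both.*

PROOF. The first selection has the same law at both positions, so its two expected losses add up to at least $\gamma$. Apply (2.2) with a strategy of B whose losses are zero. □

## 3. The Lower Bounds

Let $\ell\ge3$ be the least odd integer with $\beta^\ell\le1/9$, and put
$$\alpha=\beta^\ell,\qquad\zeta=(1-\beta)^2/4.$$
We first show that player B can be used to enforce a timetable on player A. We then construct a short timetable which tests the equality of very long words.

### 3.1. Timetables

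A *timetable* with $T$ rounds consists of finitely many independent copies of a finite Markov chain, each with its own initial state. Every state $s$ has a *date* $D(s)\in\{0,\dots,T\}$. In round $t=1,\dots,T$ a scheduler selects a copy. If it is in state $s$, he pays the *fine* $|D(s)-t|$, and that copy makes a transition. He minimizes the expected sum of the fines, discounted by $\alpha^6$ per round. The loss of a selection is the amount by which it increases the least expected cost from the current round onward.

We associate with the timetable an *auxiliary game* with discount rate $\alpha$. Each copy becomes an arm in which the state $s$ is replaced by a path $s^0\to s^1\to s^2$. From $s^2$ the arm moves to $\tilde s^{\,0}$, where $\tilde s$ is the random successor of $s$. One further arm, the *clock*, follows the path
$$[1]^0\to[1]^1\to[1]^2\to[2]^0\to\dots\to[T]^2\to[\infty],$$
where $[\infty]$ is absorbing. With $\kappa=1/(4T)$, the rewards are as follows.

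| State | $f$ | $g$ |
|---|---|---|
| $s^0$ | $1/4$ | $0$ |
| $s^1$ | $1$ | $0$ |
| $s^2$ | $1/2+\kappa D(s)$ | $1/2+\alpha\kappa D(s)$ |
| $[t]^0,\ [t]^2$ | $0$ | $1$ |
| $[t]^1$ | $1/2+\kappa t$ | $1/2+\alpha\kappa t$ |
| $[\infty]$ | $1$ | $1$ |

Round $t$ starts with the clock at $[t]^0$, all copies in states $s^0$, and A to move. The following selections are called *regular*.

1. A selects any copy.
2. B selects the clock.
3. A selects the same copy again.
4. B selects either that copy or the clock.
5. A selects the other of these two.
6. B selects the clock.

After round $T$ the regular selection is always the clock.

**LEMMA 3.** *At any position reached by regular selections, an irregular selection has loss at least $1/8$. At the start of a round, the loss of selecting a copy is $\kappa\alpha^4$ times its loss in the timetable.*

PROOF. By the table, every regular selection pays the mover at least $1/4$ more than every irregular one. The values of $U_J$ at two positions differ by at most $1/(1-\alpha)$. Hence an irregular selection has loss at least $1/4-\alpha/(1-\alpha)\ge1/8$, and we may restrict (2.1) to regular selections.

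Suppose that A selects a copy in state $s^0$ in round $t$. Let $u\in\{D(s),t\}$ be the number belonging to the arm selected in step 4, and let $v$ belong to the arm selected in step 5. A's discounted gain over the round is a constant plus
$$-\alpha^3\cdot\alpha\kappa u+\alpha^4\kappa v=-\kappa\alpha^4(u-v).$$
The law of the position at the end of the round does not depend on B's choice. He therefore makes this term equal to $-\kappa\alpha^4|D(s)-t|$.

By backward induction, the value at the start of round $t$ is a number depending only on $t$, minus $\kappa\alpha^4$ times the scheduler's least cost. The same formula holds when the first selection is prescribed. □

### 3.2. Change of the discount rate

Given a game with discount rate $\alpha$, we define its *stretched game*, with discount rate $\beta$. Replace each state $y$ by a path $(y,0)\to\dots\to(y,\ell-1)$, from whose end the arm moves to $(Y,0)$. Let
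$$
2(f,g)(y,j)=\begin{cases}(\beta+\zeta f(y),\ \beta+\zeta g(y)),&j=0,\\(1+\beta,\ 1+\beta),&0<j<\ell-1,\\(1,1),&j=\ell-1.\end{cases}\tag{3.1}
$$
These rewards lie in $[0,1]$. An arm is *open* if $j>0$.

**LEMMA 4.** *The following hold for either player in the stretched game.*

*(i) If exactly one arm is open, selecting any other arm has loss at least $(1-\beta)/4$.*

*(ii) If no arm is open, each loss is $\zeta/2$ times the corresponding loss in the original game.*

PROOF. We work with the doubled rewards (3.1), and first omit the terms containing $\zeta$. Put $\nu=-\beta$ and $s_k=1+\nu+\dots+\nu^{k-1}$, with $s_0=0$. Let $k$ be the number of open arms and $n$ the sum of $\ell-1-j$ over them. We claim that the value to the mover is
$$\Psi(n,k)=1-\nu^n(1-s_k).$$
A selection keeps an arm open, closes an arm, or opens an arm. Using $s_{k+1}=1+\nu s_k$, we find in these three cases
$$
\begin{aligned}
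\Psi(n,k)-[1+\beta+\nu\Psi(n-1,k)]&=0,\\
\Psi(n,k)-[1+\nu\Psi(n,k-1)]&=\beta(1-\nu^n),\\
\Psi(n,k)-[\beta+\nu\Psi(n+\ell-2,k+1)]&=1-\nu^n\{1-(1+\beta^\ell)s_k\}.
\end{aligned}
$$
For $k\ge1$ we have $1-\beta\le s_k\le1$. The expression in braces then lies in $[-\beta^\ell,\beta]$, so the third difference is at least $1-\beta$. For $k=0$ we have $n=0$, and the third difference is zero.

Thus all available differences are nonnegative. One of them is zero: the first if $n>0$, the second if $n=0<k$, and the third if $k=0$. Uniqueness in (2.1) proves the claim.

Restoring the terms containing $\zeta$ changes each loss by at most $2R\zeta=(1-\beta)/2$. After halving the rewards, this proves (i).

By (i), if an arm is opened when no other is open, optimal play selects it $\ell$ times in succession. Since $\ell$ is odd, the other player then has the move, and
$$\beta+(1+\beta)\sum_{j=1}^{\ell-2}\nu^j+\nu^{\ell-1}=0.$$
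So on positions with no open arm, (2.1) reduces to the equations of the original game, with discount rate $\alpha$ and with rewards multiplied by $\zeta/2$. This proves (ii). □

The *game of a timetable* is the stretched game of its auxiliary game. A selection in it is regular if it continues the open arm or, when no arm is open, if it is regular in the auxiliary game. A round now lasts $6\ell$ time units. Lemmas 3 and 4 give the following.

**PROPOSITION 1.** *In the game of a timetable, an irregular selection made after regular play has loss at least $\zeta/16$. At the start of a round, the loss of selecting a copy is $\zeta\alpha^4/(8T)$ times its loss in the timetable.*

### 3.3. A timetable which tests equality

Put $n_1=32$ and $n_{k+1}=n_k^2/16$, so that $n_{k+1}=2^{4+2^k}$. Let $W_0=\{0,1\}^{64}$. For $k\ge1$, Lemma 1(ii) gives a set $W_k$ of $2^{n_k^2/8}$ binary $n_k\times n_k$ matrices, any two of which differ in at least a quarter of their entries. For all $k\ge0$ we have
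$$|W_k|=4^{n_{k+1}},\qquad\log\log|W_k|\ge2^k\log2.\tag{3.2}$$

A *row* of level $k$ is a row number in $\{1,\dots,n_k\}$ together with a vector in $\{0,1\}^{n_k}$. A *column* is defined in the same way. A row and a column are *compatible* if they agree at the entry where they cross. There are $2n_k2^{n_k}\le|W_{k-1}|$ rows and columns of level $k$ in all. We identify them with distinct elements of $W_{k-1}$. In particular, no row is identified with a column.

Fix $h\ge1$, and put $t_k=4(h-k)+2$ and $T=t_0+129=4h+131$. We define one Markov chain. In the table, $1\le k\le h$, $w\in W_k$, and $(u,v)$ in the last line is any compatible row and column of level $k$. All random choices are uniform.

| State | Date | Next state |
|---|---|---|
| a nonempty set $\Gamma\subset W_h$ | $1$ | $\mathrm{Left}_h(w)$, for a random $w\in\Gamma$ |
| $\mathrm{Right}_k(w)$ | $t_k$ | $\mathrm{Ready}_k(w)$ |
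| $\mathrm{Left}_k(w)$ | $t_k+1$ | $\mathrm{Left}_{k-1}(u)$, for a random row $u$ of $w$ |
| $\mathrm{Ready}_k(w)$ | $t_k+2$ | $\mathrm{Right}_{k-1}(v)$, for a random column $v$ of $w$ |
| $\mathrm{Pair}_k(u,v)$ | $t_k+3$ | $\mathrm{Right}_{k-1}(u)$ or $\mathrm{Left}_{k-1}(v)$, at random |

For $w\in W_0$, the state $\mathrm{Right}_0(w)$ has date $t_0$ and is followed by a path of 64 states with dates $t_0+2j+1-w_j$, $j=1,\dots,64$. The state $\mathrm{Left}_0(w)$ has date $t_0+1$ and is followed by a path with dates $t_0+2j+w_j$. Both paths then enter an absorbing state with date $0$.

Our timetables start with the following copies:

- one or two *sources*, whose states are subsets of $W_h$;
- one copy in $\mathrm{Right}_h(w)$ for each $w$ in a set $\Gamma_0\subset W_h$;
- one copy in each state $\mathrm{Pair}_k(u,v)$, $1\le k\le h$.

**LEMMA 5.** *Let $0\le k\le h$. Suppose that no fine is paid before round $t_k$, and that in this round the scheduler selects a copy in $\mathrm{Right}_k(w')$.*

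*(i) If some copy is in $\mathrm{Left}_k(w')$, he can avoid all fines.*

*(ii) Otherwise, whatever he does, he is fined with probability at least $8^{-k}$.*

PROOF. As long as no fine is paid, copies are selected only on their dates. We use induction on $k$.

Let $k=0$. To avoid a fine, the scheduler must next select a copy in some $\mathrm{Left}_0(w)$. Only these two selected copies can then have dates after $t_0+1$. Their dates cover both $t_0+2j$ and $t_0+2j+1$ exactly when $w_j=w'_j$. So he can avoid all fines if and only if $w=w'$.

Let $k\ge1$. In case (i) he selects $\mathrm{Left}_k(w')$ and then $\mathrm{Ready}_k(w')$. They move to $\mathrm{Left}_{k-1}(u)$ and $\mathrm{Right}_{k-1}(v)$, where $u$ and $v$ are compatible. He then selects $\mathrm{Pair}_k(u,v)$. Either outcome leaves a Left state and a Right state of level $k-1$ with the same word, and (i) for $k-1$ applies.

In case (ii), to avoid a fine he must select some $\mathrm{Left}_k(w)$ with $w\ne w'$, and then $\mathrm{Ready}_k(w')$. Both words are fixed before either random choice is made. The resulting row $u$ and column $v$ cross at a uniformly distributed entry, so they are incompatible with probability at least $1/4$.

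In that event he must select some $\mathrm{Pair}_k(u',v')$, and necessarily $u'\ne u$ or $v'\ne v$. With probability at least $1/2$, this copy moves to $\mathrm{Right}_{k-1}(u')$ with $u'\ne u$ or to $\mathrm{Left}_{k-1}(v')$ with $v'\ne v$. The only other occupied Left and Right states of level $k-1$ are $\mathrm{Left}_{k-1}(u)$ and $\mathrm{Right}_{k-1}(v)$. Since rows differ from columns, no word occurs on both sides.

In round $t_{k-1}$ he is therefore either fined or in case (ii) for $k-1$. The probability of a fine is at least $\frac14\cdot\frac12\cdot8^{-(k-1)}=8^{-k}$. □

### 3.4. The number of labels

**THEOREM 1.** *Let $0<c<p/(25\ell)$. For all sufficiently small $\varepsilon$,*
$$N(\varepsilon)\ge\exp\exp(\varepsilon^{-c}),\qquad I(\varepsilon)\ge\exp\exp\exp(\varepsilon^{-c}).$$
*These bounds hold even if only finite arms are considered.*

PROOF. Take the games of the timetables above. All their arms except the clock are identical, and this common arm depends only on $h$ and $\beta$. Put
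$$\gamma=\zeta\alpha^{6T+4}8^{-h-2}/T.$$
Suppose that the scheduler could avoid all fines, but makes a selection after which every continuation is fined with probability at least $8^{-h-1}$. Its loss in the timetable is at least $\alpha^{6T}8^{-h-1}$. By Proposition 1 its loss in the game is at least $\gamma$. Irregular selections also have loss at least $\gamma$.

*The bound on $I$.* By Lemma 1(ii) there is a family of at least $e^{|W_h|/8}$ subsets of $W_h$ whose pairwise symmetric differences have size at least $|W_h|/4$. After translating the code, we may assume that all these sets are nonempty.

An index with fewer than $e^{|W_h|/8}$ values gives the same label to the source states of two members $\Gamma,\Gamma'$. Name them so that $|\Gamma'\setminus\Gamma|\ge|W_h|/8$. Take $\Gamma_0=\Gamma$ and two sources. The initial positions with sources $(\Gamma,\Gamma')$ and $(\Gamma',\Gamma)$ have the same labels.

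By Lemma 5(i), the scheduler can avoid all fines by first selecting the source in state $\Gamma$. If he selects the other source, it draws a word outside $\Gamma_0$ with probability at least $1/8$. By Lemma 5(ii), he is then fined with overall probability at least $8^{-h-1}$. Selecting any other copy is fined at once. Lemma 2 now gives
$$I(\varepsilon)\ge e^{|W_h|/8}\qquad\text{for }\varepsilon<\gamma/2.\tag{3.3}$$

*The bound on $N$.* Take $\Gamma_0=W_h$ and one source, in state $W_h$. Let B use a Markov strategy with zero losses, and let $w$ be the word drawn by the source. Call A's play *correct* if he selects the source at time $0$, plays regularly through the first round, and selects $\mathrm{Right}_h(w)$ at time $6\ell$. By Lemma 5, a first departure from correct play has loss at least $\gamma$.

Under correct play, the selections before time $6\ell$ do not depend on $w$, because B's only choice precedes the draw. The only state that depends on $w$ is the one entered by the source at the draw. With $L$ labels, A's observations up to time $6\ell$ therefore take at most $L$ values. For each value of his randomization, he plays correctly for at most $L$ words.

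If $L\le|W_h|/2$, his expected discounted loss is thus at least $\alpha^6\gamma/2$. By (2.2),
$$N(\varepsilon)>|W_h|/2\qquad\text{for }\varepsilon<\alpha^6\gamma/2.\tag{3.4}$$

Finally, since $1/\alpha\ge9$,
$$\log\frac2{\alpha^6\gamma}=\Big(24\log\frac1\alpha+\log8\Big)h+O(\log h)<25h\log\frac1\alpha$$
for large $h$. So (3.3) and (3.4) hold for $\varepsilon\le\alpha^{25h}$. Given a small $\varepsilon$, the largest such $h$ satisfies $2^h\ge\frac12\varepsilon^{-p/(25\ell)}$, and (3.2) completes the proof. □

REMARK. There are at most $4^{2n_k}\le|W_k|$ states $\mathrm{Pair}_k(u,v)$, so these games have at most $d=4|W_h|$ arms. For these $d$ and large $h$, the proof gives $\log I_d(\varepsilon)\ge d/32$ at $\varepsilon=\alpha^{25h}=(\log\log d)^{-\Theta(1)}$. Even at this accuracy, the number of bits per arm must grow at least linearly with the number of arms.

## 4. The Upper Bounds

Let $1/\eta\ge2$ be an integer and let $G=\{0,\eta,2\eta,\dots,1\}$. To *round* a reward is to round it down to $G$. Let $H$ be the least integer with $\beta^H\le\eta$, and put $n=H+1$.

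The argument rests on the fact that at most $H$ arms move in $H$ steps. A transition law therefore needs to be approximated only against positions which differ from the initial one in a few entries.

### 4.1. A value iteration on finite types

Let $\mathcal T_0$ be a single point, and define
$$m_r=m\big(2(1+|\mathcal T_r|)^{2n}\big),\qquad\mathcal T_{r+1}=G^2\times\mathcal T_r^{\,1+m_r}.$$
A type $\xi=(a,b,\xi_0,\xi_1,\dots,\xi_{m_r})\in\mathcal T_{r+1}$ describes an arm with rewards $a,b$. One step later the arm has type $\xi_0$ if it was not selected, and a random one of $\xi_1,\dots,\xi_{m_r}$ if it was.

For a multiset $M$ of types, $M^-$ is obtained by replacing every $\xi$ by its entry $\xi_0$. Addition and removal of an element are written $M+\xi$ and $M-\xi$. The multiset $M\wedge k$ is obtained by reducing to $k$ all multiplicities greater than $k$.

**ITERATION 1.** *Put $u_{F,0}=u_{S,0}=0$. For a finite nonempty multiset $M$ in $\mathcal T_{r+1}$ and $\xi\in M$, put*
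$$
\begin{aligned}
q_{F,r+1}(M,\xi)&=a+\frac\beta{m_r}\sum_{j=1}^{m_r}u_{S,r}\big((M-\xi)^-+\xi_j\big),&u_{F,r+1}(M)&=\max_{\xi\in M}q_{F,r+1}(M,\xi),\\
q_{S,r+1}(M,\xi)&=-b+\frac\beta{m_r}\sum_{j=1}^{m_r}u_{F,r}\big((M-\xi)^-+\xi_j\big),&u_{S,r+1}(M)&=\min_{\xi\in M}q_{S,r+1}(M,\xi).
\end{aligned}
$$

All these quantities are bounded by $R$ in absolute value.

**LEMMA 6.** *(i) $\log\log|\mathcal T_H|=O(\eta^{-p}\log(1/\eta))$.*

*(ii) $u_{J,r}(M)$ depends on $M$ only through $M\wedge r$.*

PROOF. (i) Put $b_r=1+\log(1+|\mathcal T_r|)$. Then $m_r=O(n\eta^{-2}b_r)$, and
$$b_{r+1}\le2+2\log|G|+(1+m_r)b_r\le\Lambda b_r^2$$
for some $\Lambda=O(n\eta^{-2})$ with $\Lambda\ge1$. Since $b_0<2$, we get $\Lambda b_H\le(2\Lambda)^{2^H}$. Also $2^H\le2\eta^{-p}$.

(ii) This is trivial for $r=0$. Suppose that $M\wedge(r+1)=M'\wedge(r+1)$. Then the same types $\xi$ occur in both multisets, and $(M-\xi)\wedge r=(M'-\xi)\wedge r$. Equality after truncation at $r$ is preserved by applying a map to all elements and by adding an element. The assertion follows by induction. □

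Fix a finite list $z$ of pointed arms, possibly empty. We define maps $\tau_r$ from all pointed arms to $\mathcal T_r$, which depend on $z$. For a list $x$, let $\tau_r(x)$ be the multiset of the types of its entries.

The map $\tau_0$ is constant. Given $\tau_r$, let $\Phi_r$ be the set of functions
$$\xi\mapsto u_{J,r}(M+\xi),\qquad\xi\in\mathcal T_r,$$
where $J\in\{F,S\}$ and $M$ is obtained from $\tau_r(z)$ by at most $n$ deletions followed by at most $n$ insertions. Then $|\Phi_r|\le2(1+|\mathcal T_r|)^{2n}$. By Lemma 1(i), each pointed arm $y$ has a list $\xi_1,\dots,\xi_{m_r}$ with
$$\Big|\mathbf E\phi(\tau_r(Y))-\frac1{m_r}\sum_j\phi(\xi_j)\Big|\le\eta\qquad\text{for all }\phi\in\Phi_r.\tag{4.1}$$
Take the first such list in a fixed ordering of $\mathcal T_r^{m_r}$. Let $\tau_{r+1}(y)$ consist of the rounded rewards of $y$, the entry $\xi_0=\tau_r(y)$, and this list. By induction, each $\tau_r$ is Borel on each state space.

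**LEMMA 7.** *Let $0\le r\le H$ and $e_r=R(2\eta+\beta^r)$. Suppose that the position $x$ is obtained from $z$, up to order, by at most $n-r$ deletions and at most $n-r$ insertions. Then*
$$|U_J(x)-u_{J,r}(\tau_r(x))|\le e_r.$$
*If $r\ge1$, then also $|Q_J^i(x)-q_{J,r}(\tau_r(x),\tau_r(x^i))|\le e_r$ for every $i$.*

PROOF. The case $r=0$ follows from $|U_J|\le R$. Suppose that $x$ satisfies the hypothesis for $r+1$. Every successor $(X^i,x^{-i})$ satisfies it for $r$. Thus in (2.1) we may replace $U_J(X^i,x^{-i})$ by $u_{J,r}(\tau_r(x^{-i})+\tau_r(X^i))$, with error at most $e_r$.

The function $\xi\mapsto u_{J,r}(\tau_r(x^{-i})+\xi)$ belongs to $\Phi_r$. Using (4.1) and rounding the reward, we arrive at the corresponding quantity $q$ of Iteration 1. The total error is at most $\eta+\beta(e_r+\eta)\le e_{r+1}$. Taking maxima or minima over $i$ completes the induction. □

**PROPOSITION 2.** *$N(\varepsilon)\le|\mathcal T_H|$ for $\varepsilon\ge(6R^2+2RH)\eta$.*

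PROOF. Let $z$ be the initial position and label the states by $\tau_H$. These labels determine $\tau_r$ for all $r\le H$. At an even time $t<H$, let A select an arm maximizing $q_{F,H-t}$. At most $t$ entries of $z$ have changed, so by Lemma 7 his loss is at most $2e_{H-t}$. Later he selects the first arm, with loss at most $2R$. His total discounted loss is at most
$$\sum_{t<H}2\beta^te_{H-t}+2R^2\beta^H\le(6R^2+2RH)\eta.$$
Now apply (2.2). □

### 4.2. Construction of an index

We must remove the dependence on $z$. First we show that boundedly many lists represent all possible surroundings of an arm.

**LEMMA 8.** *There are lists $z_1,\dots,z_K$, with $\log K\le n|\mathcal T_H|\log(2n+1)$, such that for every list $z$ there is $k$ with*
$$|U_J(y,z)-U_J(y,z_k)|\le6R\eta$$
*for both $J$ and all pointed arms $y$.*

PROOF. Define the *signature* of $z$ to be $(\tau_r(z)\wedge2n)_{0\le r\le H}$, formed with the maps belonging to $z$. There are at most $(2n+1)^{n|\mathcal T_H|}$ signatures. Choose one list for each signature that occurs.

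After at most $n$ specified deletions and insertions, the truncation of a multiset at $n$ is determined by its original truncation at $2n$. The latter also determines which deletions are possible. By Lemma 6(ii), the signature therefore determines each set $\Phi_r$, $r\le H$. By induction, two lists with the same signature have the same maps $\tau_0,\dots,\tau_H$.

By Lemma 6(ii) again, they give the same value of $u_{J,H}(\tau_H(z)+\tau_H(y))$. Apply Lemma 7 to each list, with $r=H$ and one insertion. The total error is at most $2e_H\le6R\eta$. □

Define a pseudometric on pointed arms by
$$\rho(y,y')=\sup_{J,z}|Q_J^1(y,z)-Q_J^1(y',z)|.$$
Let $\rho^*$ be the same expression with $z$ restricted to $z_1,\dots,z_K$. By (2.1) and Lemma 8,
$$\rho^*\le\rho\le\rho^*+12R\eta.\tag{4.2}$$
The next lemma shows that errors in different arms do not accumulate.

**LEMMA 9.** *(i) $|U_J(y,z)-U_J(y',z)|\le\rho(y,y')$ for all $J$ and $z$.*

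*(ii) If two positions $x,\bar x$ of the same length satisfy $\rho(x^i,\bar x^i)\le\delta$ for all $i$, then $|Q_J^i(x)-Q_J^i(\bar x)|\le R\delta$ for all $i$ and $J$.*

PROOF. (i) Let $\Delta$ be the supremum of the left side over $J$ and $z$. The terms $Q_J^1$ differ by at most $\rho(y,y')$, and the other terms $Q_J^i$ differ by at most $\beta\Delta$. Hence $\Delta\le\max\{\rho(y,y'),\beta\Delta\}$, which gives (i).

(ii) Let $\Delta$ be the supremum of $|Q_J^i(x)-Q_J^i(\bar x)|$ over all such pairs and all $i,J$. It also bounds the differences of $U_J$ on these pairs. Replacing $x^{-i}$ by $\bar x^{-i}$ therefore changes $Q_J^i$ by at most $\beta\Delta$. Replacing $x^i$ by $\bar x^i$ then changes it by at most $\delta$. Hence $\Delta\le\beta\Delta+\delta$. □

Put $m_*=m(2K)$. Let $\mathcal A_0$ consist of one absorbing pointed arm with zero rewards. A member of $\mathcal A_{r+1}$ is formed from $m_*$ disjoint copies of members of $\mathcal A_r$ and a new initial state. The new state has rewards in $G^2$ and moves to the initial state of each copy with probability $1/m_*$. Then
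$$\log|\mathcal A_H|\le2m_*^H\log|G|.\tag{4.3}$$

**LEMMA 10.** *Every pointed arm is within $\rho$-distance $16R^2\eta$ of a member of $\mathcal A_H$.*

PROOF. Put $\delta_0=2R$ and $\delta_{r+1}=14R\eta+\beta\delta_r$. We show by induction that every $y$ is within $\delta_r$ of a member of $\mathcal A_r$. This is clear for $r=0$.

Apply Lemma 1(i) to the law of $Y$ and the $2K$ functions $U_J(\cdot,z_k)$. By Lemma 8, the resulting points satisfy
$$\Big|\mathbf E\,U_J(Y,z)-\frac1{m_*}\sum_jU_J(y_j,z)\Big|\le\eta+12R\eta$$
for all $J$ and $z$. Replace each $y_j$ by a member of $\mathcal A_r$ within distance $\delta_r$, and add an initial state with the rounded rewards of $y$. By Lemma 9(i), the distance of this member of $\mathcal A_{r+1}$ from $y$ is at most
$$\eta+\beta(\eta+12R\eta+\delta_r)\le\delta_{r+1}.$$
Finally $\delta_H\le14R^2\eta+2R\beta^H\le16R^2\eta$. □

**THEOREM 2.** *Let $C>p$. For all sufficiently small $\varepsilon$,*
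$$N(\varepsilon)\le\exp\exp(\varepsilon^{-C}),\qquad I(\varepsilon)\le\exp\exp\exp(\varepsilon^{-C}).$$
*The second bound is achieved by a deterministic rule which uses only the present labels and is the same for all games.*

PROOF. The first bound follows from Proposition 2 and Lemma 6(i), with $\eta$ of order $\varepsilon/\log(1/\varepsilon)$.

For the second, let the index $\iota(y)$ be the first member of $\mathcal A_H$, in a fixed ordering, which minimizes $\rho^*(y,\cdot)$. It is Borel on each state space, since $\rho^*$ is a finite maximum. By (4.2) and Lemma 10, $\rho(y,\iota(y))\le28R^2\eta$.

Let A select the first arm that is optimal at the position $(\iota(x^1),\dots,\iota(x^d))$. By Lemma 9(ii), his loss at $x$ is at most $56R^3\eta$. By (2.2), this strategy is $56R^4\eta$-optimal at every position.

Lemma 8 gives $\log m_*\le\log|\mathcal T_H|+O(\log(1/\eta))$. Together with (4.3) and Lemma 6(i), this yields
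$$\log\log\log|\mathcal A_H|=O(\eta^{-p}\log(1/\eta)).$$
Take $1/\eta=\lceil56R^4/\varepsilon\rceil$. □

## 5. Games with a Fixed Number of Arms

We now show that the number of arms in Theorem 1 has to grow as $\varepsilon\to0$. In this section, implied constants may also depend on $d$. We keep the notation $\eta$ and $G$.

**ITERATION 2.** *Fix a positive integer $\mu$. Put $\hat U_{F,0}=\hat U_{S,0}=0$. For $r\ge1$ put*
$$\hat Q^i_{F,r}(x)=f(x^i)+\beta\sum_{l=1}^{r-1}\frac1{\mu^{r-l}}\sum_{j=1}^{\mu^{r-l}}\big[\hat U_{S,l}(Z_{ilj})-\hat U_{S,l-1}(Z_{ilj})\big]$$
*and $\hat U_{F,r}=\max_i\hat Q^i_{F,r}$. Here the $Z_{ilj}$ are independent samples of $(X^i,x^{-i})$, and every recursive call uses fresh randomness. Define $\hat Q^i_{S,r}$ and $\hat U_{S,r}$ in the same way, with $-g$, a minimum, and $F,S$ exchanged.*

This is the scheme of [6], adapted to two players. We include the short error estimate that we need.

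**LEMMA 11.** *Let $\lambda=(1+\beta)/2$. There is $\mu$, depending only on $\beta$ and $d$, such that at every position with $d$ arms and for all $r\ge1$,*
$$\big\|\max_i|\hat Q^i_{J,r}(x)-Q^i_J(x)|\,\big\|_2\le R\lambda^r.$$
*The computation makes at most $(5d\mu)^r$ calls.*

PROOF. Let $a_r$ be the supremum of the left side over $J$ and $x$, and put $a_0=R$. Then $\|\hat U_{J,r}(x)-U_J(x)\|_2\le a_r$.

The expectations in Iteration 2 telescope, so the bias of $\hat Q^i_{J,r}$ is at most $\beta a_{r-1}$. The average at level $l$ has standard deviation at most $\mu^{-(r-l)/2}(a_l+a_{l-1})$. Hence
$$a_r\le\beta a_{r-1}+\sqrt d\,\sum_{l=1}^{r-1}\mu^{-(r-l)/2}(a_l+a_{l-1}).$$
Choose $\mu$ with $\lambda\sqrt\mu\ge1+2\sqrt d/(\lambda-\beta)$. If $a_l\le R\lambda^l$ for all $l<r$, then
$$a_r\le R\lambda^{r-1}\Big(\beta+\frac{2\sqrt d}{\lambda\sqrt\mu-1}\Big)\le R\lambda^r.$$
By induction, the number of calls is at most
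$$1+2d\sum_{l=1}^{r-1}\mu^{r-l}(5d\mu)^l\le1+\frac{2d}{5d-1}(5d\mu)^r\le(5d\mu)^r.\qquad\square$$

**THEOREM 3.** *For each fixed $d\ge2$ there are $c',C'>0$ such that, for all sufficiently small $\varepsilon$,*
$$c'\varepsilon^{-1/2}\le\log I_d(\varepsilon)\le\varepsilon^{-C'}.$$

PROOF. *The upper bound.* First consider games with exactly $d$ arms. Round all rewards, which changes each $Q^i_F$ by at most $R\eta$. Run Iteration 2 with the least $r$ such that $\lambda^r\le\eta$.

The tree of calls is fixed in advance, as is the arm that moves along each edge. Let $\omega^i$ be the array of the rewards of arm $i$ at all nodes of this tree. The arrays $\omega^1,\dots,\omega^d$ are independent, and the law of $\omega^i$ depends only on $d$, $i$ and $x^i$. They lie in a finite set $\Omega$ with $\log|\Omega|\le\eta^{-O(1)}$.

The estimate $\hat Q^j_{F,r}$, truncated to $[-R,R]$, is a fixed function $\psi_j(\omega^1,\dots,\omega^d)$. Its expectation is within $2R\eta$ of the original $Q^j_F(x)$.

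Apply Lemma 1(i) to the law of $\omega^i$ and the $d|\Omega|^{d-1}$ functions obtained from the $\psi_j$ by fixing all other arguments. Label $x^i$ by the first list of $m(d|\Omega|^{d-1})$ arrays that satisfies the conclusion. This label is Borel and has at most $\eta^{-O(1)}$ bits.

Replace the $d$ laws, one at a time, by the uniform laws on these lists. Each $\mathbf E\psi_j$ changes by at most $d\eta$. The labels thus determine every $Q^j_F(x)$ within $(2R+d)\eta$, and selecting a largest estimate is $2R(2R+d)\eta$-optimal.

To obtain an index, give each pointed arm its labels for all numbers of arms $d'\le d$ and all places $i\le d'$. Taking $\eta$ of order $\varepsilon$ proves the upper bound.

*The lower bound.* Two arms suffice. Fix $k\ge1$. The first arm has states $b\in\{0,1\}^k$, with rewards $(f,g)=(0,0)$. From $b$ it moves to a state with rewards $(0,\xi_b)$, where
$$\xi_b=\frac{j\pm b_j}{k+1},$$
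with $j$ uniform in $\{1,\dots,k\}$ and an independent fair sign. It then moves to an absorbing state with rewards $(1,1)$. The second arm starts with rewards $(a,v)$ and then moves to an absorbing state with rewards $(1,1)$.

Once an arm is absorbed, each player can obtain the largest possible reward at every turn, so $U_F=-U_S=1/(1+\beta)$. At the initial position we therefore have
$$Q_F^1=-\beta\,\mathbf E\max(\xi_b,v)+\frac{\beta^2}{1+\beta},\qquad Q_F^2=a-\frac\beta{1+\beta},$$
and hence $Q_F^1-Q_F^2=\beta(1-\mathbf E\max(\xi_b,v))-a$.

An index with fewer than $2^k$ values gives the same label to two states $b\ne b'$. Choose $i$ with $b_i\ne b_i'$, and put $v=i/(k+1)$. For $j\ne i$, the function $\max(\cdot,v)$ is affine between $(j-1)/(k+1)$ and $(j+1)/(k+1)$. Only the term $j=i$ depends on $b$, so
$$|\mathbf E\max(\xi_b,v)-\mathbf E\max(\xi_{b'},v)|=\frac1{2k(k+1)}.$$
Let $a\in[0,1]$ be the midpoint of $\beta(1-\mathbf E\max(\xi_b,v))$ and $\beta(1-\mathbf E\max(\xi_{b'},v))$. Then each selection has loss $\beta/(4k(k+1))$ at one of the two positions. By Lemma 2, $I_d(\varepsilon)\ge2^k$ whenever $\varepsilon<\beta/(8k(k+1))$. □

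Theorems 1, 2 and 3 together give the table of Section 1.

**COROLLARY 1.** *Fix $0<\beta<1$ and $d\ge2$, and let the rewards lie in $[0,1]$. As $\varepsilon\to0$, each of*
$$\log I_d(\varepsilon),\qquad\log\log N(\varepsilon),\qquad\log\log\log I(\varepsilon)$$
*lies between two fixed positive powers of $1/\varepsilon$.*

## References

[1] ABEL, D., HERSHKOWITZ, D. E. and LITTMAN, M. L.: *Near optimal behavior via approximate state abstraction*, Proc. ICML, (2016); arXiv:1701.04113.

[2] AMBAINIS, A.: *Communication complexity in a 3-computer model*, Algorithmica **16**, (1996), 298–301.

[3] ARORA, S. and SAFRA, S.: *Probabilistic checking of proofs: a new characterization of NP*, J. ACM **45**, (1998), 70–122.

[4] BABAI, L. and KIMMEL, P. G.: *Randomized simultaneous messages: solution of a problem of Yao in communication complexity*, Proc. 12th IEEE Conf. on Computational Complexity, (1997), 239–246.

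[5] BANKS, J. S. and SUNDARAM, R. K.: *Switching costs and the Gittins index*, Econometrica **62**, (1994), 687–694.

[6] BECK, C., JENTZEN, A., KLEINBERG, K. and KRUSE, T.: *Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems*, arXiv:2303.03390, (2023).

[7] BERLEKAMP, E. R., CONWAY, J. H. and GUY, R. K.: *Winning ways for your mathematical plays*, Academic Press, London, (1982).

[8] BOTTESCH, R. C., GAVINSKY, D. and KLAUCK, H.: *Equality, revisited*, arXiv:1511.01211, (2015).

[9] GITTINS, J. C.: *Multi-armed bandit allocation indices*, John Wiley and Sons, Chichester, (1989).

[10] ISHIBASHI, H., ABE, K. and IWASAKI, A.: *Approximate state abstraction for Markov games*, arXiv:2412.15877, (2024).

[11] KATEHAKIS, M. N. and VEINOTT, A. F., Jr.: *The multi-armed bandit problem: decomposition and computation*, Math. Oper. Res. **12**, (1987), 262–268.

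[12] KEARNS, M., MANSOUR, Y. and NG, A. Y.: *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning **49**, (2002), 193–208.

[13] MANDELBAUM, A.: *Discrete multi-armed bandits and multi-parameter processes*, Probab. Th. Rel. Fields **71**, (1986), 129–147.

[14] YOSHIDA, Y.: *Zero-sum games for discrete-time multi-parameter processes*, Bull. Inform. Cybernet. **24**, (1991), 165–176.
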